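# Controllability of networks of one-dimensional p.d.e. of arbitrary order: the exact scope of the spectral test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks assembled, by arbitrary linear differential boundary conditions, from a finite family of constant coefficient p.d.e. in one space variable. Each equation carries a length, prescribed up to rational factors. Order and type are arbitrary, provided that the Cauchy problem with respect to space is solvable in a Gevrey class. We determine exactly the families for which every spectrally controllable network is flat over the associated ring of compactly supported ultradistributions. They are characterized by a non-resonance condition on the characteristic roots. The same condition decides whether spectral controllability always implies behavioural controllability. For real equations $Q_i(\partial_x)w=\partial_t w$, with the $Q_i$ monic of a common degree $n\ge2$, it holds if and only if the lengths are commensurate and $n\in\{2,3,4,6\}$.

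## 1. Introduction

For finite dimensional linear systems three properties coincide: the Hautus rank condition, the possibility of joining any two trajectories [17], and the existence of a flat output, that is, freeness of the system module [10]. The first is the one that can be checked, and the last is the one that solves motion planning problems. For distributed parameter systems the rank condition is called spectral controllability. It says only that no single mode is out of reach, and in general it is weaker than the other two. One would therefore like to know for which equations it remains sufficient, whatever the boundary conditions.

The known positive answers rest on Bézout identities. For commensurate delays these are due to Brethé and Loiseau [6] and Gluesing-Lüerssen [12]. Woittennek and Mounier [18] extended the method to networks of second order p.d.e. Their branches share one characteristic polynomial and have commensurate lengths, which permits a division algorithm in essentially one exponential. Higher order equations have been treated in particular configurations, such as a single beam [11], an interval with boundary conditions at one end [16], and beam networks accessible to multipliers or Ingham's inequality [9]. On the negative side, incommensurate delays [13], lengths [8] or diffusion speeds [1] are known to produce small denominators. General criteria [7, 19] replace the rank condition by a lower bound over all frequencies. They do not say for which equations this bound is automatic.

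This paper answers that question for constant coefficient equations whose Cauchy problem in space is solvable in a Gevrey class. Call a rational combination of characteristic roots, each multiplied by its length, a *phase*. A family of equations is *resonant* if, along some path to infinity in the frequency plane, two phases have constant real parts or three phases have bounded real parts, these phases being rationally independent modulo bounded ones. Theorem 4.4 establishes the following dichotomy.

- If the family is not resonant, the module of every network built from it is the direct sum of a torsion module and a free module. Spectral controllability, behavioural controllability and flatness then coincide.
- If it is resonant, some network built from it is spectrally controllable, but neither flat nor behaviourally controllable.

Thus the conclusions of [18] hold, over a larger operator ring, for commensurate networks of identical-material Euler–Bernoulli beams, of linearized Korteweg–de Vries or Kuramoto–Sivashinsky equations, and of thermoelastic rods. They fail for some networks of identical fifth order branches of equal length. They hold for two kinds of strings with distinct positive damping even if the two lengths are incommensurate. The networks that witness failure use the full freedom in the boundary conditions allowed in [18], and we do not claim that they are well-posed evolution problems.

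With several independent exponentials no division algorithm is available. We use elimination and initial forms, in the spirit of Bieri and Groves [4], to reduce the problem to two phases. Ax's theorem [2] settles that case, and Hörmander's corona theorem [14] gives the Bézout identity. The passage from lower bounds for exponential polynomials to ideal membership is classical [3]. Ax's theorem has also been used to count their common zeros [20].

Section 2 introduces the models and the resonance condition. Section 3 proves the Bézout identity and Section 4 the controllability results. Section 5 contains examples. The main theorems quoted from the literature are stated in the appendix.

## 2. Boundary value problems as convolutional systems

### 2.1. Models considered

Let $s$ denote differentiation with respect to time, and also the Laplace variable. A *family* $\mathcal F$ is a finite list of pairs $(A_i,\ell_i)$, where $A_i$ is a square matrix over $\mathbb C[s]$ and $\ell_i>0$. An *$\mathcal F$-network* consists of finitely many branches

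$$\partial_x w_j=A_{i(j)}w_j,\qquad 0\le x\le x_j=q_j\ell_{i(j)},\qquad q_j\in\mathbb Q_{>0},\tag{1a}$$

a vector $u$ of lumped variables, and boundary conditions

$$\sum_j\big(L_jw_j(0)+R_jw_j(x_j)\big)+Du=0\tag{1b}$$

with arbitrary matrices $L_j,R_j,D$ over $\mathbb C[s]$. A term $Bu$ in (1a) can be included by appending the equation $\partial_xu=0$. This adds only the eigenvalue zero and affects none of the conditions below.

Fix a weight

$$p(s)=\omega(|s|)+\kappa|\operatorname{Re}s|,\qquad \kappa\in\{0,1\},$$

where either $\omega(\tau)=1+\tau^\gamma$ with $0<\gamma<1$, or $\omega(\tau)=\log(2+\tau)$. **Throughout, we assume that all eigenvalues $\lambda$ of all $A_i(s)$ satisfy**

$$|\operatorname{Re}\lambda|\le C\,p(s).\tag{2}$$

Here and below $C$ denotes a constant that may change from line to line. Such a weight exists whenever every eigenvalue has the form $\alpha s+o(|s|)$ with $\alpha$ real. If every $\alpha$ is zero, one can take $\kappa=0$.

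### 2.2. Solution of the initial value problem

Let $\mathcal A$ be the ring of entire functions $f$ with $|f|\le e^{Cp}$ for some $C$. Let $\mathcal E$ be the space of Gevrey functions on $\mathbb R$ of Beurling type and order $1/\gamma$, or $C^\infty(\mathbb R)$ if $\omega$ is logarithmic. This is a Fréchet algebra containing cut-off functions and entire functions.

By the Paley–Wiener theorem [5], the elements of $\mathcal A$ are Laplace transforms of compactly supported (ultra)distributions, which act continuously on $\mathcal E$ by convolution. For $\kappa=0$ they act locally. The ring $\mathcal A$ embeds in the ring $\mathcal M_0$ of Mikusiński operators with compact support used in [18]. A zero-free element of $\mathcal A$ has the form $e^{a+bs}$ with $b$ real, and $b=0$ if $\kappa=0$. It is therefore a unit.

Choose $N$ such that, with $s=\rho^N$, all eigenvalues $\lambda_{ij}$ of the $A_i$ are meromorphic at $\rho=\infty$. We may replace $N$ by a multiple whenever convenient. The Jordan decomposition gives

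$$e^{xA_i}=\sum_j e^{x\lambda_{ij}}\,\Pi_{ij}(x),\tag{3}$$

where $\Pi_{ij}$ is a polynomial in $x$ with matrix coefficients over $\mathbb C(s,\lambda_{i1},\lambda_{i2},\dots)$. By (2), the entries of $e^{xA_i}$ belong to $\mathcal A$, with bounds locally uniform in $x$. The $\mathcal E$-valued solutions of (1a) are thus $w_j(x)=e^{xA_{i(j)}}w_j(0)$.

### 2.3. The system module

Let $\mathcal R$ be the ring of entire functions in the $\mathbb C(s)$-algebra generated by the entries of all $e^{q\ell_iA_i}$, $q\in\mathbb Q$. This is the analogue of the ring $\mathcal R_{\mathbb Q}$ of [18]. By (2) and (3), $\mathcal R\subset\mathcal A$.

Collect the components of the $w_j(0)$ and of $u$ in a vector $c$ of length $m$. Then (1b) becomes $Pc=0$ for a matrix $P$ over $\mathcal R$. The *system module* $\Sigma$ is the quotient of $\mathcal A^{1\times m}$ by the span of the rows of $P$. A *trajectory* is a solution $c\in\mathcal E^m$, or equivalently a homomorphism $\Sigma\to\mathcal E$.

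### 2.4. Phases and resonance

Let $\Lambda$ be the $\mathbb Q$-vector space spanned by the germs $\ell_i\lambda_{ij}(\rho)$ at infinity. Its elements are called *phases*. Let $\Lambda_0$ be the subspace of bounded phases. Phases are *independent* if they are linearly independent over $\mathbb Q$ modulo $\Lambda_0$.

**Definition 2.1.** The family $\mathcal F$ is *resonant* if there is a continuous path tending to $\rho=\infty$ along which one of the following holds:

- **(R1)** two independent phases have constant real parts;
- **(R2)** three independent phases have bounded real parts.

This notion depends on neither $N$ nor $p$.

## 3. Finitely generated ideals of $\mathcal R$ become principal over $\mathcal A$

Let $K$ be the field generated by the functions $e^\beta$, $\beta\in\Lambda_0$, and by the algebraic functions of $s$ that are meromorphic at $\rho=\infty$. Every nonzero element of $K$ is meromorphic at infinity, so its modulus is comparable to a power of $|\rho|$.

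Given a sequence $\rho_n\to\infty$, call $f$ *negligible* if $f(\rho_n)=O(|\rho_n|^{-k})$ for every $k$. No nonzero element of $K$ is negligible.

### 3.1. Two ways in which resonance arises

A phase $\mu$ with a pole of order $d\ge1$ is the $d$-th power of a conformal coordinate at infinity. Outside a large disc, the set $\operatorname{Re}\mu=c$ therefore consists of $2d$ *level curves*, parametrized by $\mu=c\pm i\tau$. On each of them, $\rho$ and all phases are convergent Laurent series in $\tau^{-1/d}$.

**Lemma 3.1.** *Let $V\not\subset\Lambda_0$ be a subspace of $\Lambda$, and let $\mu\in V$ have maximal pole order $d$. Suppose that $\operatorname{Re}\nu(\rho_n)=O(\log|\rho_n|)$ for all $\nu\in V$ along a sequence $\rho_n\to\infty$. Then there is a level curve of $\operatorname{Re}\mu=0$ on which $\operatorname{Re}\nu$ has a finite limit for every $\nu\in V$.*

*Proof.* The horizontal segment from $\mu(\rho_n)$ to the imaginary axis has length $O(\log|\rho_n|)$, while $|\mu(\rho_n)|\asymp|\rho_n|^d$. It lifts to a path from $\rho_n$ to a point $\rho_n'$ with $\operatorname{Re}\mu(\rho_n')=0$ and $|\rho_n'|\asymp|\rho_n|$. Since $d\nu/d\mu$ is bounded near infinity, $\operatorname{Re}\nu(\rho_n')=O(\log|\rho_n'|)$.

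Infinitely many $\rho_n'$ lie on one level curve. On that curve the Laurent series of $\operatorname{Re}\nu$ cannot contain a positive power of $\tau$. ∎

**Lemma 3.2.** *Let $\mu,\nu$ be independent phases. Let $a,b$ be nonzero germs, meromorphic at infinity and algebraic over $K$. If $e^\mu-a$ and $e^\nu-b$ are negligible along a common sequence, then* (R1) *holds.*

*Proof.* **Step 1.** We find a curve on which $|e^\mu|=|a|$ and $|e^\nu|=|b|$ hold exactly.

The functions $g_1=\log|e^\mu/a|$ and $g_2=\log|e^\nu/b|$ are negligible. Let $\mu\sim\mu_0\rho^d$ and $a\sim a_0\rho^\alpha$. In polar coordinates $\rho=\tau e^{i\theta}$,

$$\tau^{-d}g_1=U(\tau^{-1},\theta)-\alpha\,\tau^{-d}\log\tau ,$$

where $U$ is real analytic and $U(0,\theta)=\operatorname{Re}(\mu_0e^{id\theta})$.

Write $\rho_n=\tau_ne^{i\theta_n}$. After passing to a subsequence, $\theta_n$ converges to a zero of $U(0,\cdot)$, and this zero is simple. By the analytic implicit function theorem, $g_1$ vanishes on a curve

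$$\Gamma:\quad \theta=\theta(\tau)=\Theta(\tau^{-1},\tau^{-d}\log\tau),$$

with $\Theta$ analytic at the origin. The mean value theorem gives $|\theta_n-\theta(\tau_n)|\le C|g_1(\rho_n)|$. Since $\partial_\theta g_2$ grows polynomially, $g_2$ is negligible at the points of $\Gamma$ with parameters $\tau_n$.

On the other hand, for a large integer $d'$ we have on $\Gamma$

$$\tau^{-d'}g_2=W(\tau^{-1},\tau^{-d}\log\tau)$$

with a convergent power series $W$. Suppose that $W\ne0$. Among the terms $\tau^{-j-dk}(\log\tau)^k$ that occur, consider those with least $j+dk$, and take the one with largest $k$. It dominates the sum, so $g_2$ is not negligible. Hence $W=0$, and $g_2=0$ on $\Gamma$.

**Step 2.** Restrict all functions to $\Gamma$. We work in the fraction field of the germs of complex-valued real analytic functions of $\tau$ at $+\infty$, with derivation $d/d\tau$. Its field of constants is $\mathbb C$.

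Let $E$ be the relative algebraic closure of $\mathbb C(\rho,\bar\rho)$ in this field. Its transcendence degree $\delta$ over $\mathbb C$ is $1$ or $2$. It contains all phases and their complex conjugates. Put

$$y_1=2\operatorname{Re}\mu,\qquad y_2=2\operatorname{Re}\nu,\qquad B=\mathbb C+\Lambda_0+\overline{\Lambda_0}.$$

Let $\beta_1,\dots,\beta_k$ be a $\mathbb Q$-basis of $B$ modulo $\mathbb C$. Let $e\in\{0,1,2\}$ be the dimension of $\mathbb Qy_1+\mathbb Qy_2$ modulo $B$.

By Step 1, $\exp y_1=a\bar a$ and $\exp y_2=b\bar b$. Both are algebraic over $E(\exp\beta_1,\dots,\exp\beta_k)$. Apply Ax's theorem to the $\beta_j$ together with $e$ of the $y_j$ that are independent modulo $B$. If $k+e>0$, it gives $k+e+1\le\delta+k$. In all cases, therefore,

$$e\le\delta-1.\tag{4}$$

We use the following observation twice. If $\eta$ is a phase and $\operatorname{Re}\eta=c+\beta+\overline{\beta'}\in B$, then taking real parts shows that $\operatorname{Re}(\eta-\beta-\beta')$ is constant on $\Gamma$.

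By (4), $e\le1$. So some nontrivial rational combination $\eta$ of $\mu,\nu$ has $\operatorname{Re}\eta\in B$. The observation gives an unbounded phase $\eta'$ such that $\eta'+\overline{\eta'}$ is constant. As $\eta'$ is a nonconstant algebraic function of $\rho$, both $\rho$ and $\bar\rho$ are algebraic over $\mathbb C(\eta')$. Thus $\delta=1$, and (4) now gives $e=0$.

The observation therefore applies to both $\mu$ and $\nu$. After subtraction of bounded phases, they have constant real parts on $\Gamma$ and remain independent. ∎

### 3.2. A lower bound for coprime elements

Let $M$ be the group generated by $r$ independent phases. The group ring $K[M]$, with monomials $z^\mu$, is a Laurent polynomial ring in $r$ variables and hence factorial. The substitution $z^\mu\mapsto e^{\mu(\rho)}$ turns its elements into functions holomorphic for large $|\rho|$. By (2), each of them is $O(e^{Cp})$.

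**Proposition 3.3.** *Suppose that $\mathcal F$ is not resonant. If $F_1,\dots,F_J\in K[M]$ have greatest common divisor $1$, then*

$$\sum_j|F_j(\rho)|\ge e^{-Cp(s)}\qquad\text{for all large }|\rho|.$$

*Proof.* Let $I$ be the ideal generated by the $F_j$. We first show that

$$I\cap K[M']\ne0\quad\text{for every subgroup }M'\subset M\text{ of rank at least }r-1.\tag{5}$$

Every prime containing $I$ has height at least two. Its quotient ring has transcendence degree at most $r-2$ over $K$, so the prime contains a nonzero element of $K[M']$. Choose such an element in each minimal prime over $I$. A power of their product lies in $I$, which proves (5).

Suppose that the assertion fails. Then there are $\rho_n\to\infty$ with $\sum_j|F_j(\rho_n)|\le e^{-np(\rho_n^N)}$. Every element of $I$ is negligible along this sequence.

Pass to a subsequence such that, for each $\mu\in M$, the quotient $\operatorname{Re}\mu(\rho_n)/\log|\rho_n|$ has a limit in $[-\infty,\infty]$. Let $M_1$ be the subgroup on which this limit is finite. The quotient $M/M_1$ is torsion free, so $M=M_1\oplus M_2$. Order $M_2$ totally by declaring an element positive if its limit is $+\infty$.

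Write a nonzero $G\in I$ as $\sum_{\eta\in M_2}G_\eta z^\eta$ with $G_\eta\in K[M_1]$. Let $\eta_*$ be the largest index that occurs, and put $G_*=G_{\eta_*}$. Then

$$G_*=z^{-\eta_*}G-\sum_{\eta<\eta_*}G_\eta z^{\eta-\eta_*}.$$

The first term lies in $I$. In the remaining terms, $G_\eta$ is polynomially bounded along the sequence and $z^{\eta-\eta_*}$ is negligible. Hence $G_*$ is negligible. We distinguish three cases.

**Case 1: $\operatorname{rank}M_1\le1$.** By (5) we can choose $G\in K[M_2]$. Then $G_*$ is a nonzero negligible element of $K$, which is impossible.

**Case 2: $\operatorname{rank}M_1\ge3$.** Lemma 3.1 with $V=\mathbb QM_1$ gives (R2).

**Case 3: $M_1=\mathbb Z\mu\oplus\mathbb Z\nu$.** By (5) we can choose $G\in K[\mathbb Z\mu\oplus M_2]$. By Puiseux's theorem, after increasing $N$,

$$G_*=g\,z^{k\mu}\prod_j(z^\mu-a_j).$$

Here $g\in K$ is nonzero, and the $a_j$ are nonzero meromorphic germs algebraic over $K$. The factor $ge^{k\mu}$ is bounded below by a power of $|\rho_n|$, so the product is nonempty and negligible. Along a subsequence, one fixed factor $e^\mu-a$ of the product has the least modulus. That factor is negligible.

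The same argument for $\nu$ gives a negligible $e^\nu-b$ along a further subsequence. Lemma 3.2 yields (R1).

Each case contradicts the hypothesis. ∎

### 3.3. The Bézout identity

**Theorem 3.4.** *If $\mathcal F$ is not resonant, any $f_1,\dots,f_J\in\mathcal R$ generate a principal ideal of $\mathcal A$.*

*Proof.* We may assume that not all $f_j$ vanish. By (3), each $f_j$ is a finite sum of exponentials of phases with algebraic coefficients. Split each phase along a fixed complement of $\Lambda_0$ in $\Lambda$, and absorb the exponential of its bounded part in $K$. This represents all $f_j$ by elements of one ring $K[M]$.

Let $H$ be their greatest common divisor in $K[M]$, and put $|f|=\sum_j|f_j|$. Proposition 3.3, applied to the cofactors, gives

$$e^{-Cp}|H(\rho)|\le|f(s)|\le e^{Cp}|H(\rho)|$$

for large $|\rho|$. The function $H$ need not be single valued in $s$. However, $\tilde H(s)=\prod_{\rho^N=s}H(\rho)$ is holomorphic for large $|s|$, and

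$$e^{-Cp}|\tilde H|\le|f|^N\le e^{Cp}|\tilde H|.\tag{6}$$

Let $h_0$ be an entire function whose zeros are the common zeros of the $f_j$, counted with multiplicity. By (6), $\tilde H/h_0^N$ is holomorphic and zero-free outside a disc. Hence

$$\tilde H/h_0^N=s^k\exp\big(g(s)+g_\infty(s)\big),$$

with $k\in\mathbb Z$, $g$ entire and $g_\infty$ holomorphic at infinity. Put $h=h_0e^{g/N}$. Then (6) gives

$$e^{-Cp}\le\sum_j|f_j/h|\le e^{Cp}$$

for large $|s|$. The $f_j/h$ are entire and have no common zero, so these bounds extend to all $s$ after enlarging $C$.

Thus $f_j/h\in\mathcal A$, and Hörmander's theorem provides $a_j\in\mathcal A$ with $\sum a_jf_j/h=1$. Therefore $h=\sum a_jf_j$ belongs to $\mathcal A$ and generates the ideal. ∎

**Remark 3.5.** In contrast to [18], the passage from $\mathcal R$ to a larger ring cannot be avoided. The functions $e^s-1$ and $\cosh\sqrt s$ arise from a non-resonant family (Section 5.1) and have no common zero. But $e^s$ and $e^{\sqrt s}$ are algebraically independent over $\mathbb C(s)$. The substitution $e^{qs}\mapsto1$, $e^{q\sqrt s}\mapsto e^{iq\pi/2}$ therefore defines a homomorphism on $\mathcal R$ that annihilates both functions.

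## 4. Controllability analysis

### 4.1. System controllabilities

**Definition 4.1.** A network is

- *flat* if $\Sigma$ is free;
- *spectrally controllable* if the rank of $P(s)$ is the same for all $s\in\mathbb C$;
- *behaviourally controllable* if, for any two trajectories, there is a trajectory that agrees with the first for all sufficiently negative times and with the second for all sufficiently large times.

A basis of $\Sigma$ is a *flat output*. We write $\mathrm t\Sigma$ for the torsion submodule. Since $\mathcal A/(s-s_0)=\mathbb C$,

$$\dim\Sigma/(s-s_0)\Sigma=m-\operatorname{rank}P(s_0).\tag{7}$$

In particular, spectral controllability depends only on $\Sigma$. Below, $\chi\in\mathcal E$ is a function equal to $0$ for $t\le0$ and to $1$ for $t\ge T$, where $T>0$ is arbitrary.

### 4.2. Non-resonant families

**Proposition 4.2.** *Let $\mathcal F$ be non-resonant. For every $\mathcal F$-network, $\Sigma$ is the direct sum of $\mathrm t\Sigma$ and a free module. Flatness, torsion freeness, spectral controllability and behavioural controllability are equivalent. If they hold and $\kappa=0$, the transition between two trajectories can be made within any prescribed time interval.*

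*Proof.* **Step 1: the decomposition.** Let $k$ be the generic rank of $P$ and put $r=m-k$. Let $P'$ consist of $k$ independent rows of $P$. By Theorem 3.4, the maximal minors of $P'$ generate an ideal $h\mathcal A$ with $h\ne0$. If $r=0$, then $h\Sigma=0$ and the decomposition is trivial. Assume $r\ge1$.

Divide the exterior product of the rows of $P'$ by $h$. This gives a $k$-vector $\pi$ over $\mathcal A$ that vanishes nowhere. By continuity it is decomposable at every $s$.

We use the general position argument familiar from Serre's splitting theorem. Choose constant rows $v_1,\dots,v_{r-1}\in\mathbb C^m$ successively, so that $\pi\wedge v_1\wedge\dots\wedge v_j$ vanishes nowhere. At each step, $v_j$ has to avoid a holomorphic one-parameter family of subspaces of dimension $k+j-1\le m-2$. Their union has measure zero in $\mathbb C^m$, so the choice is possible.

The maximal minors of the matrix with rows $P',v_1,\dots,v_{r-1}$ lie in $\mathcal R$, so they generate an ideal $h'\mathcal A$. They are $h$ times the components of a nowhere vanishing vector over $\mathcal A$. Hence $h'/h$ is a zero-free element of $\mathcal A$, and thus a unit. Consequently there is $v_r\in\mathcal A^{1\times m}$ with

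$$\det(P';v_1;\dots;v_r)=h.$$

Write any $x\in\mathcal A^{1\times m}$ as $x=\xi P'+\sum y_jv_j$ over the fraction field. By Cramer's rule, $h\xi$ has entries in $\mathcal A$. Moreover, $hy_j$ is a determinant containing all rows of $P'$, so it is divisible by $h$. Thus $y_j\in\mathcal A$, and $h$ annihilates the class of $x-\sum y_jv_j$ in $\Sigma$.

The $v_j$ are independent modulo the span of the rows of $P$ over the fraction field. It follows that

$$\Sigma=\mathrm t\Sigma\oplus\mathcal Av_1\oplus\dots\oplus\mathcal Av_r,\qquad h\,\mathrm t\Sigma=0.\tag{8}$$

In particular, flatness and torsion freeness coincide.

**Step 2: spectral controllability.** Flatness implies spectral controllability by (7). Conversely, suppose that the $k\times k$ minors of $P$ have no common zero. By Theorem 3.4 they generate $\mathcal A$. Each of them annihilates $\mathrm t\Sigma$, by Cramer's rule. Hence $\mathrm t\Sigma=0$.

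**Step 3: trajectories.** If $\Sigma$ is free, trajectories correspond bijectively to values $y\in\mathcal E^r$ of a flat output. The value $(1-\chi)y^{(1)}+\chi y^{(2)}$ joins the trajectories given by $y^{(1)}$ and $y^{(2)}$, because all operators have compact support. If $\kappa=0$, the operators are local and the transition takes place in $[0,T]$.

Conversely, suppose that the rank of $P$ drops at $s_0$. By (7) and (8), $\mathrm t\Sigma/(s-s_0)\mathrm t\Sigma\ne0$. So there is a trajectory in which some torsion element takes the value $e^{s_0t}$.

If the zero trajectory could be joined to this one, there would be $g\in\mathcal E$ with $hg=0$, equal to $0$ near $-\infty$ and to $e^{s_0t}$ near $+\infty$. Then $(s-s_0)g$ would be a nonzero compactly supported function annihilated by $h$. Taking Laplace transforms shows that this is impossible. ∎

By (8), all components of the flat output but one can be taken to be constant linear combinations of boundary values and lumped variables.

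### 4.3. Resonant families

**Proposition 4.3.** *Let $\mathcal F$ be resonant. Then there is an $\mathcal F$-network that is spectrally controllable, but neither flat nor behaviourally controllable. It can be chosen with all $q_j=1$ and with constant real matrices in* (1b). *Its module does not become free over any ring of entire functions of exponential type containing $\mathcal A$.*

The last assertion covers $\mathcal M_0$. Indeed, the Laplace transforms of its elements are entire [18, Appendix B] and are quotients of functions of exponential type, so they are of exponential type.

*Proof.* **Step 1: a dense sequence.** We choose a level curve $\Gamma$ of a phase $\mu$, say $\mu=c\pm i\tau$, as follows.

- Under (R1), let $\mu,\nu$ be the two phases, with $\mu$ having the larger or equal pole order. The given path eventually lies on a level curve $\Gamma$ of $\mu$, and $\operatorname{Re}\nu$ is constant on a tail of $\Gamma$.
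- Under (R2), apply Lemma 3.1 to the span of the three phases. This gives independent phases $\mu,\nu,\nu'$, with $\mu$ of maximal pole order, whose real parts converge on $\Gamma$.

After multiplication by an integer, all these phases are integer combinations of the $\ell_i\lambda_{ij}$. For such a phase $\eta=\sum m_{ij}\ell_i\lambda_{ij}$, define the Kronecker product

$$T_\eta=\bigotimes_{i,j}\exp(m_{ij}\ell_iA_i).$$

It has $e^\eta$ as an eigenvalue. Choose $a$ with $|a|=e^c$ such that neither $a$ nor $\bar a$ is an eigenvalue of $T_\mu(0)$. Put

$$F=\det(T_\mu-a)\det(T_\mu-\bar a).$$

Then $F\ne0$. Let $\rho_n$ be the successive points on a tail of $\Gamma$ at which $e^\mu=a$. Their parameters are $\tau=\tau_0+2\pi n$. The points $s_n=\rho_n^N$ are distinct zeros of $F$.

Let $\eta$ be a nontrivial integer combination of $\nu$ and, under (R2), $\nu'$. On $\Gamma$ we have $\eta=O(\tau)$. For every rational $q$, the phase $\eta-q\mu$ is unbounded while its real part is bounded. By Theorem A.3, $\operatorname{Im}\eta(\rho_n)$ is uniformly distributed modulo $2\pi$. Under (R2), Weyl's criterion then shows that the pair $(\operatorname{Im}\nu,\operatorname{Im}\nu')(\rho_n)$ is uniformly distributed on the torus.

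Define a function $g$, a matrix $S$ and a set $X$ as follows.

- Under (R1), let $g=e^\nu$ and $S=T_\nu$. Let $X$ be the circle on which $g|_\Gamma$ lies.
- Under (R2), let $g=e^\nu+e^{\nu'}$ and $S=T_\nu\otimes I+I\otimes T_{\nu'}$. Let $X=\{|r_1-r_2|<|b|<r_1+r_2\}$, where $r_1,r_2>0$ are the limits of $|e^\nu|,|e^{\nu'}|$ on $\Gamma$.

In both cases $g(\rho_n)$ is an eigenvalue of $S(s_n)$. Every nonempty open subset of $X$ contains $g(\rho_n)$ for infinitely many $n$.

**Step 2: a solution of $Fy=0$.** Let $m_n$ be the multiplicity of the zero $s_n$ of $F$, and put $y_n=t^{m_n-1}e^{s_nt}$. Choose $c_n>0$ so small that $y=\sum c_ny_n$ converges in $\mathcal E$. Then $Fy=0$.

The functions $F(\chi y_n)$ are supported in one compact interval. Their Laplace transforms are

$$F(s)\left(\frac{(m_n-1)!}{(s-s_n)^{m_n}}+\text{an entire function}\right).$$

This expression is nonzero at $s_n$ and zero at every other $s_k$. Hence the compactly supported function $\psi=F(\chi y)$ satisfies $\hat\psi(s_n)\ne0$ for all $n$. Put

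$$\varepsilon_n=e^{-|s_n|^2}\min\{1,|\hat\psi(s_n)|\}.$$

**Step 3: a second operator.** For $b\in X$ let $G_b=\det(S-b)\det(S-\bar b)$. Since $F$ has countably many zeros, only countably many $b$ give a common zero of $F$ and $G_b$. By Step 1, each of the open sets

$$\bigcup_{n\ge k}\{b\in X:|G_b(s_n)|<\varepsilon_n\}$$

is dense in $X$. Baire's theorem provides $b$ such that $G=G_b$ has no zero in common with $F$, and

$$|G(s_n)|<\varepsilon_n\quad\text{for infinitely many }n.\tag{9}$$

**Step 4: the network.** Both $F$ and $G$ are polynomials with real coefficients in the entries of the matrices $e^{\pm\ell_iA_i}$.

Multiplication of a lumped variable $u'$ by the $(\alpha,\beta)$ entry of $e^{\ell_iA_i}$ can be realized as follows. Add a branch of type $i$ and length $\ell_i$, a lumped variable $u''$, and the conditions

$$w(0)=\mathbf e_\beta u',\qquad u''=\mathbf e_\alpha^{T}w(\ell_i).$$

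Exchanging the two ends realizes an entry of $e^{-\ell_iA_i}$. These conditions only express the new generators in terms of the old ones.

Start from two lumped variables $u_1,u_2$, construct $Fu_1$ and $Gu_2$ in this way, and equate them. The resulting network has the module

$$\Sigma\cong\mathcal A^{1\times2}/\mathcal A\,(F,-G).$$

It is spectrally controllable because $F$ and $G$ have no common zero.

If $\Sigma$ became free over a ring as in the statement, the presentation would split. This would give $Y_1F+Y_2G=1$ in that ring. By (9), $|Y_2(s_n)|>e^{|s_n|^2}$ infinitely often, which is impossible for a function of exponential type.

Finally, suppose that a trajectory $(u_1,u_2)$ joins zero to the trajectory $(y,0)$. Then $u_2$ and $u_1-\chi y$ have compact support, and

$$Gu_2=F(u_1-\chi y)+\psi.$$

Hence $G(s_n)\hat u_2(s_n)=\hat\psi(s_n)$. By (9), $|\hat u_2(s_n)|>e^{|s_n|^2}$ infinitely often, which is again impossible. ∎

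### 4.4. The classification

**Theorem 4.4.** *For a family $\mathcal F$ satisfying* (2), *the following are equivalent.*

1. *$\mathcal F$ is not resonant.*
2. *Any finite subset of $\mathcal R$ generates a principal ideal of $\mathcal A$.*
3. *Every spectrally controllable $\mathcal F$-network is flat.*
4. *Every spectrally controllable $\mathcal F$-network is behaviourally controllable.*

*Proof.* By Theorem 3.4 and Proposition 4.2, statement 1 implies the others. If $\mathcal F$ is resonant, Proposition 4.3 refutes 3 and 4. It also refutes 2: a generator of the ideal $(F,G)$ would be zero-free and hence a unit, contradicting (9). ∎

**Corollary 4.5.** *Suppose that $\det(\lambda I-A_i)=Q_i(\lambda)-\sigma(s)$, where the $Q_i$ are monic real polynomials of a common degree $n\ge2$ and $\sigma$ is a real polynomial. Assume either $1\le\deg\sigma<n$, or that $n=\deg\sigma=2$ and $\sigma$ has positive leading coefficient. Then the statements of Theorem 4.4 hold if and only if the $\ell_i$ are commensurate and*

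$$n\in\{2,3,4,6\}.$$

*Proof.* With $\zeta=e^{2\pi i/n}$ and $\xi=\sigma^{1/n}$, the eigenvalues are $\lambda_{ij}=\zeta^j\xi+O(1)$. So (2) holds with $\gamma=(\deg\sigma)/n$ and $\kappa=0$ in the first case, and with $\kappa=1$ in the second.

Let the lengths be rational multiples of $\ell$, and let $n\in\{2,3,4,6\}$. Every phase is $\alpha\ell\xi+O(1)$ with $\alpha\in\mathbb Q(\zeta)$. This field is $\mathbb Q$ or imaginary quadratic, so two $\mathbb Q$-independent elements of it are $\mathbb R$-independent. If two independent phases had bounded real parts along a path, $\xi$ would be bounded along it. Hence the family is not resonant.

For the converse, consider paths on which $\sigma(s)$ is real. There the non-real eigenvalues of each $A_i$ occur in conjugate pairs, and the difference of a pair has real part zero.

If $\ell_1/\ell_2$ is irrational, let $\sigma\to-\infty$. We obtain purely imaginary phases

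$$2i\ell_1\sin(\pi/n)|\xi|+O(1),\qquad 2i\ell_2\sin(\pi/n)|\xi|+O(1),$$

which are independent.

If $n\notin\{2,3,4,6\}$, let $\sigma\to+\infty$. We obtain purely imaginary phases

$$2i\ell_1\sin(2\pi/n)|\xi|+O(1),\qquad 2i\ell_1\sin(4\pi/n)|\xi|+O(1).$$

They are independent because $2\cos(2\pi/n)$ is irrational. In both cases (R1) holds. ∎

The list of orders is that of the crystallographic restriction. The case $n=2$ contains the setting of [18] and shows that commensurability is necessary there. The orders $3$ and $4$ cover the linearized Korteweg–de Vries, Kuramoto–Sivashinsky and Euler–Bernoulli equations. In contrast, the spectral test fails for some network of identical branches governed by the linearized Kawahara equation $w_t+w_x+w_{xxx}=w_{xxxxx}$.

## 5. Examples

### 5.1. Equations of mixed type

Suppose that there are $\alpha,\beta>0$ such that every $\ell_i\lambda_{ij}$ has the form $q\alpha s+q'\beta\sqrt s+O(1)$ with $q,q'\in\mathbb Q$. If two independent phases had bounded real parts along a path, both $\operatorname{Re}s$ and $\operatorname{Re}\sqrt s$ would be bounded. This forces $s$ to be bounded, so the family is not resonant.

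This covers networks of strings with commensurate travel times and heat conductors with commensurate normalized lengths. No relation between the two groups is needed. It also covers commensurate thermoelastic rods

$$w_{tt}=w_{xx}-\epsilon\theta_x,\qquad\theta_t=\theta_{xx}-\epsilon w_{xt}.$$

Their characteristic equation $(\lambda^2-s^2)(\lambda^2-s)=\epsilon^2s\lambda^2$ has the roots $\pm s+O(1)$ and $\pm\sqrt s+O(1)$.

### 5.2. Two kinds of damped strings

Let $\lambda_i^2=s^2+2b_is$ for $i=1,2$, with $b_1,b_2>0$ and $b_1\ne b_2$. We claim that this family is non-resonant for *all* lengths $\ell_1,\ell_2$.

Since $\dim\Lambda\le2$, (R2) is excluded, and (R1) would make both $\operatorname{Re}\lambda_i=c_i$ constant. With $s=x+iy$, the path would then satisfy, for large $|y|$,

$$(x+b_i)^2=c_i^2\,\frac{y^2+c_i^2+b_i^2}{y^2+c_i^2},\qquad i=1,2.$$

Subtracting these equations shows that $x$ is a rational function of $y$. Each right-hand side is therefore the square of a rational function. If $c_i\ne0$ it has a simple pole, so $c_1=c_2=0$. Then $x=-b_1=-b_2$, a contradiction.

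Thus the two hypotheses of [18] can sometimes be dropped together, although commensurability cannot be dropped alone. Three such strings with rationally independent lengths are always resonant, by (R2) on the imaginary axis.

### 5.3. Several cantilevers on one moving support

Consider finitely many beams

$$\partial_x^4w_i=-s^2w_i,\qquad w_i(0)=u,\qquad w_i'(0)=w_i''(\ell_i)=w_i'''(\ell_i)=0,$$

where $\ell_i=n_i\ell$ with pairwise distinct positive integers $n_i$. We show that this single-input system is always flat.

The eigenvalues of the $i$-th beam with $u=0$ are given by

$$-s^2=k^4,\qquad k>0,\qquad 1+\cos k\ell_i\cosh k\ell_i=0.$$

An eigenfunction $\phi$ has $\phi'''(0)\ne0$. Otherwise it would be a multiple of $\cosh kx-\cos kx$, whose second derivative has no real zero. Hence each eigenvalue is simple, and at such a value of $s$ Green's formula forces $u=0$.

So $\dim\ker P(s)$ is $1$ if $s$ is an eigenvalue of no beam. Otherwise it is the number of beams having that eigenvalue. It remains to show that the spectra are disjoint.

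A common eigenvalue of beams $1$ and $2$ gives a common zero $(X,Y)=(\cos k\ell,\cosh k\ell)$ of the polynomials

$$1+\mathsf T_{n_j}(X)\mathsf T_{n_j}(Y),\qquad j=1,2,$$

where $\mathsf T_n$ is the Chebyshev polynomial. These two polynomials are coprime. Indeed, $Y$ would be nonconstant on a common component, and so would have a pole of some order $e$ on its normalization. There $\mathsf T_{n_j}(X)$ would vanish to order $n_je$. Since Chebyshev polynomials have simple zeros, this gives $n_1e=n_2e$, which is false.

Their common zeros are therefore algebraic. So both $e^{k\ell}$ and $e^{ik\ell}$ would be algebraic, contradicting the Gelfond–Schneider theorem.

By Corollary 4.5 and Proposition 4.2, with $\gamma=1/2$ and $\kappa=0$, the system is flat. Any two of its trajectories can be joined in arbitrarily short time. For comparison, two strings of lengths $\ell$ and $3\ell$ with free ends on a common support share eigenvalues, and are not even spectrally controllable.

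## 6. Conclusion

For constant coefficient networks satisfying (2), the characteristic roots and the lengths alone decide whether spectral controllability guarantees flatness for all couplings. Commensurability is the form that this condition takes for second order equations with a common characteristic polynomial.

One component of the flat output is obtained from the corona theorem, and not from a finite algorithm as in [18]. Effective formulas for it, and a corresponding classification for spatially varying coefficients, are not addressed here.

## Appendix A. Results used from the literature

**Theorem A.1** (Hörmander [14]). *Let $p\ge0$ be subharmonic, with $\log(1+|s|)=O(1+p(s))$ and $p(s')\le C(1+p(s))$ whenever $|s-s'|\le1$. Finitely many elements $f_j$ generate the ring of entire functions of growth $O(e^{Cp})$ if and only if $\sum|f_j|\ge\varepsilon e^{-Cp}$ for some $\varepsilon,C>0$.*

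The weights of Section 2.1 satisfy these hypotheses.

**Theorem A.2** (Ax [2]). *In a differential field with constants $\mathbb C$, let $y_1,\dots,y_n$, $n\ge1$, be linearly independent over $\mathbb Q$ modulo $\mathbb C$. Let $z_j\ne0$ satisfy $z_j'=y_j'z_j$. Then $\mathbb C(y_1,\dots,y_n,z_1,\dots,z_n)$ has transcendence degree at least $n+1$ over $\mathbb C$.*

**Theorem A.3** (van der Corput, Fejér). *Let $\varphi(x)=O(x)$ be a real Laurent series in $x^{-1/d}$, convergent for large $x$. If $\varphi(x)-qx$ is unbounded for every rational $q$, then $\varphi(n)$ is uniformly distributed modulo $1$.*

To deduce this from [15, Chapter 1], let $\alpha=\lim\varphi'$. If $\alpha$ is irrational, then $\varphi(n+1)-\varphi(n)\to\alpha$ and Theorem 3.3 there applies. If $\alpha$ is rational, then $\varphi(x)-\alpha x\sim cx^\delta$ with $c\ne0$ and $0<\delta<1$. Corollary 2.1 there applies on each residue class modulo the denominator of $\alpha$.

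## References

1. F. Ammar Khodja, A. Benabdallah, M. González-Burgos, L. de Teresa, *Minimal time for the null controllability of parabolic systems: the effect of the condensation index of complex sequences*, J. Funct. Anal. 267 (2014).
2. J. Ax, *On Schanuel's conjectures*, Ann. of Math. 93 (1971), 252–268.
3. C. A. Berenstein, A. Yger, *Ideals generated by exponential-polynomials*, Adv. Math. 60 (1986), 1–80.
4. R. Bieri, J. R. J. Groves, *The geometry of the set of characters induced by valuations*, J. Reine Angew. Math. 347 (1984), 168–195.
5. R. W. Braun, R. Meise, B. A. Taylor, *Ultradifferentiable functions and Fourier analysis*, Results Math. 17 (1990), 206–237.
6. D. Brethé, J.-J. Loiseau, *A result that could bear fruit for the control of delay-differential systems*, Proc. 4th IEEE Mediterranean Symp. Control Automation (1996), 168–172.
7. Y. Chitour, S. Fueyo, G. Mazanti, M. Sigalotti, *Approximate and exact controllability criteria for linear one-dimensional hyperbolic systems*, arXiv:2310.04088.
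8. R. Dáger, E. Zuazua, *Wave Propagation, Observation and Control in 1-d Flexible Multi-structures*, Springer, 2006.
9. B. Dekoninck, S. Nicaise, *Control of networks of Euler–Bernoulli beams*, ESAIM Control Optim. Calc. Var. 4 (1999), 57–81.
10. M. Fliess, *Some basic structural properties of generalized linear systems*, Systems Control Lett. 15 (1990), 391–396.
11. M. Fliess, H. Mounier, P. Rouchon, J. Rudolph, *Systèmes linéaires sur les opérateurs de Mikusiński et commande d'une poutre flexible*, ESAIM Proc. 2 (1997), 183–193.
12. H. Gluesing-Lüerssen, *A behavioral approach to delay-differential systems*, SIAM J. Control Optim. 35 (1997), 480–499.
13. H. Gluesing-Lüerssen, P. Vettori, S. Zampieri, *The algebraic structure of delay-differential systems: a behavioral perspective*, Kybernetika 37 (2001), 397–426.
14. L. Hörmander, *Generators for some rings of analytic functions*, Bull. Amer. Math. Soc. 73 (1967), 943–949.
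15. L. Kuipers, H. Niederreiter, *Uniform Distribution of Sequences*, Wiley, 1974.
16. C. Laurent, I. Rivas, L. Rosier, *Exact controllability of anisotropic 1D partial differential equations in spaces of analytic functions*, arXiv:2502.03800.
17. J. C. Willems, *Paradigms and puzzles in the theory of dynamical systems*, IEEE Trans. Automat. Control 36 (1991), 259–294.
18. F. Woittennek, H. Mounier, *Controllability of networks of one-dimensional second order p.d.e. – an algebraic approach*, arXiv:0804.1012.
19. Y. Yamamoto, J. C. Willems, *Behavioral controllability and coprimeness for a class of infinite-dimensional systems*, Proc. 47th IEEE Conf. Decision and Control (2008).
20. Q.-Y. Yao, *Structure of common zeros of exponential polynomials*, arXiv:2612.14963.
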